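# Combining Arbitrarily Many Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the combined classifier that takes a vote among the training points whose predicted labels, under $M$ individual classifiers, lie within a given Hamming distance of those of the new observation. Suppose that the individual classifiers are linear and that the feature vector has a density. We show that the vote is strongly consistent whenever the voters are near the new observation and their number grows faster than $\log n$. Nothing is assumed about $M$, about the posterior probabilities, or about the way the classifiers and the tolerance depend on the training sample. As a consequence, the affine invariant nearest neighbor rule of Devroye, Györfi and Lugosi is consistent for every density. We also show that this rule is not universally consistent in any dimension $d\ge2$, even for data in general position.

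## 1. Introduction

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,\dots,K-1\}$. Write $\mu$ for the distribution of $X$ and $h_k(x)=\mathbf P\{Y=k\mid X=x\}$. The Bayes classifier $g_{\rm B}$ picks a class with the largest $h_k(x)$ and has the smallest possible error, $\mathrm{err}(g_{\rm B})$. A rule $g_n$ built from an iid sample $\mathbf T_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ has error
$$\mathrm{err}_n(g_n)=\mathbf P\{g_n(X)\ne Y\mid \mathbf T_n\},$$
and is strongly consistent if $\mathrm{err}_n(g_n)\to\mathrm{err}(g_{\rm B})$ almost surely.

Mojirsheibani [12] combined $M$ classifiers by letting $X_i$ vote on the class of $x$ when every classifier gives $X_i$ and $x$ the same label. For large $M$ hardly any point qualifies, so in [13] he allowed up to $L$ disagreements. For $L=1$ he proved that the combination is asymptotically as good as each of its members. His assumptions include compact support, continuous $h_k$, and a shatter coefficient condition that keeps $M$ at most logarithmic in $n$. The case of many classifiers, which is the reason for allowing disagreements, is therefore not covered. The regression analogue of Biau, Fischer, Guedj and Malley [2] is analyzed after splitting the sample.

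There are two obstacles. The first is that the same data are used to train the classifiers and to vote. If $M$ is unrestricted, the voting regions include all convex polytopes, and Vapnik–Chervonenkis arguments such as those of Lugosi and Nobel [11] do not apply directly.

The second obstacle is geometric. To dispense with continuity one needs a covering lemma like that of Stone [15]. Such lemmas fail in general metric spaces (Preiss [14]; Cérou and Guyader [5]). They are available under a dimension bound (Collins, Kumari and Pestov [6]) or for uniformly comparable norms (Hatko [8]). Hamming distances obey no uniform bound of this kind. A cell of a hyperplane arrangement can have any number of neighbors, each closer to it than to any of the others.

The same obstacle arises for the affine invariant nearest neighbor rule suggested by Devroye, Györfi and Lugosi [7, Section 11.6]. That rule measures distance by counting separating hyperplanes spanned by the data. Biau, Devroye, Dujmović and Krzyżak [1] noted that Stone's argument is unavailable for it. They proved weak consistency under two extra assumptions: $X$ has a density, and the regression function is almost everywhere continuous.

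In this article we remove both obstacles for linear classifiers. Theorem 1 gives strong consistency for every density, with no continuity assumption and no complexity condition. Its main tool is a covering lemma that holds for all hyperplane arrangements with one constant. Theorem 2 determines the role of the two assumptions in [1]: continuity can be dropped when the number of neighbors grows faster than $\log n$, and the density cannot be dropped for any admissible number of neighbors.

## 2. The Proposed Method

A *linear classifier* is a map that takes one value on an open or closed half-space and another value on its complement. For $K>2$ one may think of one-against-rest or pairwise discriminants. Let $g_{n,1},\dots,g_{n,M}$ be linear classifiers with weights $w_1,\dots,w_M\ge0$, and put
$$\mathrm d_{\rm H}(x,z)=\sum_{m=1}^M w_m\,\mathbf I\{g_{n,m}(x)\ne g_{n,m}(z)\}.$$
Given a tolerance $L_n(x)\ge0$, let $S_n(x)=\{z:\mathrm d_{\rm H}(x,z)\le L_n(x)\}$, and let $N_n(x)$ be the number of training points in this Hamming ball. With $0/0=0$, the combined classifier is
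$$\psi_n(x)=\operatorname{argmax}_{k}\ \hat h_k(x),\qquad \hat h_k(x)=\frac1{N_n(x)}\sum_{i=1}^n\mathbf I\{Y_i=k\}\,\mathbf I\{X_i\in S_n(x)\}.\tag1$$
The number $M$, the classifiers, the weights and the function $L_n$ may depend on $\mathbf T_n$, labels included, in any measurable way.

The rule of [13] requires exact agreement on some classifiers and allows $L$ disagreements on the others. It is obtained by giving these two groups the weights $L+1$ and $1$. If instead $L_n(x)$ is the $k_n$th smallest of the numbers $\mathrm d_{\rm H}(x,X_i)$, then (1) is a nearest neighbor rule in which tied points all vote.

## 3. Asymptotic Performance of $\psi_n$

We begin with four deterministic lemmas. Write $|A|$ for the volume of $A$, and let $D=[0,1]^d$. Fix the classifiers and their weights, and put
$$\rho(x,y)=\mathrm d_{\rm H}(x,y)+\kappa\|x-y\|,$$
where $\kappa>0$ and $\kappa\sqrt d$ is smaller than every positive difference between two sums of weights. Say that a half-space *separates* two points if it contains exactly one of them. By Crofton's formula there is a measure $\nu$ on half-spaces such that
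$$\rho(x,y)=\nu\{H: H\text{ separates }x\text{ and }y\}.\tag2$$
Distances of the form (2) are familiar from Busemann's work on Hilbert's fourth problem [4].

Let $B(x,r)=\{y\in\mathbb R^d:\rho(x,y)\le r\}$. For $x\in D$, each Hamming ball about $x$ agrees on $D$ with some $B(x,r)$. The function $r\mapsto|B(x,r)\cap D|$ is continuous and vanishes at $0$. For $0<v<1$ let $r_v(x)$ be the largest $r$ at which it equals $v$, and define
$$B_x^v=B(x,r_v(x))\cap D,\qquad R_y^v=\{x\in D: y\in B_x^v\}.$$
Thus $R_y^v$ is the set of places at which $y$ has a vote. All constants in the lemmas depend on $d$ only.

**Lemma 1.**

(a) *If $y\in[x,z]$, then $\rho(x,z)=\rho(x,y)+\rho(y,z)$. Balls are star-shaped about their centers, and $R_y^v$ is star-shaped about $y$.*

(b) *Let $B,B'$ be balls with centers $x,x'$. If $y\in B\cap B'$, then the segment from $(x+x')/2$ to $y$ lies in $B\cup B'$.*

**Proof.** (a) The identity holds for each half-space in (2), and it shows that balls are star-shaped. If $x'\in[x,y]$, it also gives $B(x',\rho(x',y))\subset B(x,\rho(x,y))$. Now use the fact that $x\in R_y^v$ exactly when $|B(x,\rho(x,y))\cap D|\le v$.

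(b) Let $z$ lie on the segment. It suffices to show that
$$\rho(x,z)+\rho(x',z)\le\rho(x,y)+\rho(x',y).$$
A half-space that separates $x$ and $x'$ contributes $1$ to each side. Any other half-space has $x$, $x'$ and their midpoint on one side. If it separates them from $z$, then it separates them from $y$. ∎

**Lemma 2.**

(a) *For every $y\in D$, $\ |R_y^v|\le2^{d+1}v$.*

(b) *For every finite measure $\pi$ on $D$ and every $t>0$,*
$$\big|\{x\in D:\ \pi(B_x^v)>tv\text{ for some }v\in(0,1)\}\big|\le2^{d+1}\pi(D)/t.$$

**Proof.** Given balls $B_x$, write $x\to x'$ if $(x+x')/2\in B_x$. For fixed $x$, the points $x'$ with $x\to x'$ fill a volume of at most $2^d|B_x|$. By Lemma 1(b), if $B_x$ meets $B_{x'}$, then $x\to x'$ or $x'\to x$.

(a) The balls $B_x^v$, $x\in R_y^v$, all contain $y$. Hence $|R_y^v|^2\le2\cdot2^dv\,|R_y^v|$.

(b) Since $B_x^v$ increases with $v$, only rational $v$ need be considered. By monotone convergence we may restrict $v$ to a finite set. For each $x$ in the resulting set $E$, choose measurably a ball $B_x=B_x^{v(x)}$ with $\pi(B_x)>t|B_x|$.

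Suppose $|E|>0$. The volumes of $\{x'\in E:x\to x'\}$ and $\{x'\in E:x'\to x\}$ have the same integral over $x\in E$. Select an $x\in E$ for which the second volume is at most the first, and remove both sets from $E$. This removes a volume of at most $2^{d+1}|B_x|$, and it removes every $x'$ whose ball meets $B_x$.

Repeat with what remains. The selected balls are disjoint and their volumes are bounded below, so after finitely many steps only a null set is left. The original set therefore has volume at most $2^{d+1}\sum|B_x|\le2^{d+1}\pi(D)/t$, where the sum is over the selected balls. ∎

**Remark A.**
Part (a) replaces Stone's lemma, and part (b) is a Hardy–Littlewood maximal inequality. The balls need not be convex, and doubling a radius can multiply the volume by any factor. The classical selection of a largest ball is therefore replaced by a standard greedy selection from directed graphs.

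The next lemma shows that most balls fit into parallelepipeds of comparable volume. The shapes of these parallelepipeds may vary from place to place.

**Lemma 3.** *There is a constant $C_0$ with the following property. For $0<\epsilon\le1/2$ and $0<v<1$ there is a Borel set $G\subset D$ with $|D\setminus G|\le2\epsilon$ such that, for each $y\in G$, some parallelepiped $\Gamma_y$ with $|\Gamma_y|\le\epsilon^{-C_0}v$ contains all the sets $B_x^v$, $x\in G\cap R_y^v$.*

**Proof.** Put
$$m=\lceil2^{d+1}/\epsilon\rceil,\qquad a=(2m)^{-d-2},\qquad\delta=\frac{a\epsilon}{4(d+1)},\qquad V=v\,\delta^{-d-1}.$$
Both $1/a$ and $1/\delta$ are bounded by fixed powers of $1/\epsilon$. If $V\ge1$, take $G=\Gamma_y=D$. Otherwise write $R_y=R_y^V$ and
$$T_y=\{x\in D:\rho(x,y)+r_v(y)\le r_V(x)\}\subset R_y.$$
For $x\in T_y$ the triangle inequality gives $B_y^v\subset B_x^V$.

(i) *The set $Z=\{y\in D:|R_y|\le aV\}$ has volume at most $\epsilon$.* Suppose not. For $j=1,\dots,m$ put $t_j=(m+j)/(2m)$ and
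$$A_j=\{(z,u)\in D\times\mathbb R^d:\ z+t_ju\in R_z\cap Z\}.$$
By Fubini's theorem, $|A_j|=t_j^{-d}V|Z|\ge V\epsilon$. Since $R_z$ is star-shaped, every $A_j$ lies in $\{(z,u):z+u/2\in R_z\}$, a set of volume $2^dV$. Bonferroni's inequality now gives $i<j$ with $|A_i\cap A_j|\ge V/m^2$.

For $(z,u)$ in this intersection put $y=z+t_iu$ and $x=z+t_ju$. Then $y\in Z$ and $y\in[x,z]\subset B_x^V$. The map $(z,u)\mapsto(y,x)$ has Jacobian at least $(2m)^{-d}$. Thus the set $\{(y,x):y\in Z,\ x\in R_y\}$ has volume at least $4aV$. This contradicts the definition of $Z$.

(ii) *One has $|R_y\setminus T_y|\le aV/4$ outside a set of $y$ of volume at most $\epsilon$.* For $x\in R_y\setminus T_y$ put $z=y+\delta(y-x)$. For fixed $x$, the points $y\in B_x^V$ with $z\notin B_x^V$ have volume $V(1-(1+\delta)^{-d})\le d\delta V$. If $z\in B_x^V$, then
$$\rho(y,z)\le r_V(x)-\rho(x,y)<r_v(y),$$
so $z\in B_y^v$. For fixed $y$ this confines $x$ to a volume of $v\delta^{-d}=\delta V$. Hence $\int_D|R_y\setminus T_y|\,dy\le(d+1)\delta V$, and Markov's inequality proves (ii).

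Let $G$ be the complement in $D$ of the two exceptional sets. Then $|T_y|\ge3aV/4$ on $G$. Fix $y\in G$.

(iii) *The set $T_y$ lies in a small parallelepiped.* Let $S=B_y^v-y$, which is star-shaped about $0$. If $x=y+u\in T_y$, then $B_x^V$ contains all segments from $x$ to $y+S$. It therefore contains $y+\frac12(S+[0,u])$, and so $|S+[0,u]|\le2^dV$.

Choose $u_1,\dots,u_d\in T_y-y$ so that $\Delta=|\det(u_1,\dots,u_d)|$ is at least half of its supremum, which is positive. By Cramer's rule, $T_y\subset y+\sum_i[-2,2]u_i$. In the coordinates given by the $u_i$, the set $S$ has volume $v/\Delta$, and each of its $d$ coordinate projections has $(d-1)$-volume at most $2^dV/\Delta$. The Loomis–Whitney inequality [10] bounds the $(d-1)$th power of the volume by the product of these projections. Hence
$$\Delta\le2^{d^2}(V/v)^d\,v.$$

(iv) *Conclusion.* Put $\lambda=2^{2d+5}/a$ and $\Gamma_y=y+\sum_i[-\lambda,\lambda]u_i$. This set has the required volume. Let $x\in G\cap R_y^v$. Then $T_x\subset R_y$, so $T=T_x\cap T_y$ has volume at least $aV/2$.

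If $z\in B_x^v$, then $T\subset R_z$. Hence $R_z$ contains the sets $(1-t)z+tT$ for $1/2\le t\le1$, each of volume at least $2^{-d-1}aV$. If $z\notin\Gamma_y$, values of $t$ spaced $4/\lambda$ apart give more than $\lambda/8$ disjoint sets of this form. Their total volume exceeds $2^{d+1}V$, contrary to Lemma 2(a). ∎

The last lemma shows that inside a parallelepiped the balls behave, on average over their centers, like unions of grid cells. It holds for every point $y$, which allows us to apply it to training points.

**Lemma 4.** *Partition a parallelepiped $\Gamma$ into a regular grid of $J^d$ cells $Q$. Let $E\subset\Gamma$ be a Borel set, and let $B_x=B(x,r(x))$, $x\in E$, where $r$ is Borel. There are Borel functions $\chi_Q:E\to\{0,1\}$ and numbers $e_Q\in[0,1]$, with $J^{-d}\sum_Qe_Q\le CJ^{-1/4}$, such that for every $Q$ and every $y\in Q$,*
$$\big|\{x\in E:\ \mathbf I\{y\in B_x\}\ne\chi_Q(x)\}\big|\le e_Q|\Gamma|.$$

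**Proof.** We use only the representation (2), which survives affine maps. So take $\Gamma=[0,1]^d$ and put $\delta=1/J$. Let $Q^+\subset[-1,2]^d$ be the closed cube of side $3\delta$ concentric with $Q$. Define
$$\theta_Q(x)=\frac{|B_x\cap Q^+|}{|Q^+|},\qquad\chi_Q=\mathbf I\{\theta_Q>1/2\},\qquad I_Q=\int_E\theta_Q(1-\theta_Q)\,dx.$$
We first show that
$$J^{-d}\sum_QI_Q\le C\sqrt\delta.\tag3$$

Fix $y,y'\in Q^+$, so that $\|y-y'\|\le h:=3\sqrt d\,\delta$. Put $s=\sqrt\delta/2$, and for $x\in E$ let
$$z=y+s(y-x),\qquad z'=y'+s(x-y').$$
By Lemma 1(a),
$$\rho(x,z)-\rho(x,z')=\rho(x,y)-\rho(x,y')+\rho(y,z)+\rho(z',y').\tag4$$
A half-space that does not separate $y$ and $y'$ contributes at least $0$ to the right side. One that does separate them contributes at least $-1$.

In the latter case the contribution is at least $+1$ if $x$ is farther than $2h/s$ from the bounding hyperplane. This is clear when $x$ is on the side of $y'$. When $x$ is on the side of $y$, note that $y$ and $y'$ are within $h$ of the hyperplane. Hence $z$ is on the side of $y'$ and $z'$ is on the side of $y$, and the contribution is $0-1+1+1$.

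It follows that (4) is nonnegative unless $x$ is within $2h/s$ of more than half, in $\nu$-measure, of the separating hyperplanes. By Markov's inequality, these exceptional $x$ have volume at most $Ch/s$.

Now let $y\in B_x$ and $y'\notin B_x$, with $x$ not exceptional. Then $z\notin B_x$ or $z'\in B_x$. For fixed $x$, the set $A=B_x\cap[-1,2]^d$ is star-shaped about $x$. In the first case $y$ lies in $A$ but not in its contraction about $x$ by the factor $(1+s)^{-1}$. In the second case $y'$ lies in the dilation of $A$ by $(1-s)^{-1}$ but not in $A$. Each of these two shells has volume at most $Cs$.

Integrate over $x\in E$ and $y,y'\in Q^+$, and sum over $Q$. Almost every point lies in at most $3^d$ of the cubes $Q^+$. The left side of (3) is therefore at most $C(h/s+s)$, which proves (3).

Next fix any $y\in Q$, and let $E_1=\{x\in E:y\in B_x,\ \chi_Q(x)=0\}$. For $x,x'\in E_1$, Lemma 1(b) shows that the point
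$$y+\delta\Big(\frac{x+x'}2-y\Big)\in Q^+$$
lies in $B_x\cup B_{x'}$. By symmetry,
$$|E_1|^2\le2\int_{E_1}(2/\delta)^d\,|B_x\cap Q^+|\,dx\le4\cdot6^dI_Q.$$
For $x,x'$ in $E_2=\{x\in E:y\notin B_x,\ \chi_Q(x)=1\}$, the same lemma shows that $y-\delta((x+x')/2-y)$ is not in $B_x\cap B_{x'}$. Applying the same count to the complements gives $|E_2|^2\le4\cdot6^dI_Q$. Take $e_Q=\min\{1,4\sqrt{6^dI_Q}\}$, and use (3) and the Cauchy–Schwarz inequality. ∎

We can now state the main result.

**Theorem 1.** *Consider the combined classifier (1). Suppose that $X$ has a density and that, almost surely as $n\to\infty$,*

(a) *for every $\delta>0$, $\displaystyle\int\frac1{N_n(x)}\sum_{i=1}^n\mathbf I\{X_i\in S_n(x),\ \|X_i-x\|>\delta\}\,\mu(dx)\to0$;*

(b) *for every $c>0$, $\ \mu\{x:N_n(x)<c\log n\}\to0$.*

*Then, almost surely,*
$$\sum_k\int|\hat h_k-h_k|\,d\mu\to0\qquad\text{and}\qquad\mathrm{err}_n(\psi_n)\to\mathrm{err}(g_{\rm B}).$$
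*In particular, $\limsup_n\{\mathrm{err}_n(\psi_n)-\mathrm{err}_n(g_n)\}\le0$ almost surely for every sequence of classification rules $g_n$.*

**Remark B.**
Condition (a) is Stone's locality condition. Condition (b) can always be met by raising the tolerance. For hyperplanes, the shrinking cell condition of [13] implies (a), and its growth condition implies (b). Indeed, under that growth condition there are $o(\sqrt n)$ cells, each with $O(\log n)$ facets, and those of probability below $n^{-1/2}$ are negligible. Unlike [13], we require a joint density and linear classifiers. We do not know whether the factor $\log n$ in (b) is needed.

**Remark C.**
Linearity cannot be weakened to finite VC dimension. Let $X$ be uniform on a square, with $K=2$ and $h_1\equiv0.9$. Take $L=0$, and use the lines of a grid of mesh $n^{-1/4}$ together with a tiny disc around each training point of class $1$. Then (a) and (b) hold, but outside the discs only class $0$ votes. The error tends to $0.9$.

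**Proof of Theorem 1.**
Let $f$ be the density of $X$, let $f_k=h_kf$, and let $\mu_n$ be the empirical measure of the $X_i$. There are three steps.

STEP 1. Balls of one volume.

Fix $A\ge1$ and a class $k$. Constants in this step may depend on $A$. Put
$$\sigma(\cdot)=\mathbf P\{X\in\cdot\cap D,\ f(X)\le A,\ Y=k\},$$
let $\sigma_n$ be its empirical version, and let $\tau=\sigma_n-\sigma$.

We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1]. For a class of sets with shatter coefficient $\mathcal S$, each of $\sup(P-P_n)/\sqrt P$ and $\sup(P_n-P)/\sqrt{P_n}$ exceeds $t$ with probability at most $4\mathcal S(2n)e^{-nt^2/4}$. Intersections of $2d$ half-spaces have polynomial shatter coefficients. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$|\tau(Q)|\le C\Big(\sqrt{|Q|\log n/n}+\log n/n\Big)\tag5$$
for every parallelepiped $Q$, with any of its facets removed.

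Assume (5), and let $\omega=\log n/(nv)\le1$. We claim that there is a $\beta=\beta(d)>0$ such that, for every choice of classifiers and weights,
$$\big|\{x\in D:\ |\tau(B_x^v)|>\omega^\beta v\}\big|\le C\omega^\beta.\tag6$$

Take $\beta=1/(32d(C_0+1))$ and $\epsilon=\omega^\beta$. We may assume that $\epsilon\le1/2$, since otherwise (6) is trivial. Let $G$ be as in Lemma 3, and put $p=\epsilon^{-C_0}v$. For $y\in G$, apply Lemma 4 to $\Gamma_y$ and $E=G\cap R_y^v$, with radii $r_v(x)$ and $J=\lceil\omega^{-1/(4d)}\rceil$.

The measure $\tau$ is supported on $D$, and $B_x^v\subset\Gamma_y$ for $x\in E$. Replacing the indicator of the ball by $\chi_Q(x)$ on each cell gives
$$\begin{aligned}\int_E|\tau(B_x^v)|\,dx&\le p\sum_Q\big\{|\tau(Q)|+e_Q(\sigma_n+\sigma)(Q)\big\}\\&\le2p\sum_Q\big\{|\tau(Q)|+Ae_Q|Q|\big\}\\&\le Cp^2\big(J^d\sqrt\omega+J^{-1/4}\big)\ \le\ C\epsilon^2v^2.\end{aligned}$$
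The last inequality uses $\omega^{1/(16d)}=\epsilon^{2C_0+2}$. Integration over $y\in G$ yields
$$\int_G|\tau(B_x^v)|\;|B_x^v\cap G|\,dx\le C\epsilon^2v^2.$$
By Lemma 2(b), applied to Lebesgue measure on $D\setminus G$, one has $|B_x^v\cap G|\ge v/2$ outside a set of volume at most $2^{d+3}\epsilon$. Markov's inequality now gives (6).

STEP 2. All balls at once.

Let $N(S)$ be the number of training points in $S$, and $N_k(S)$ the number of these in class $k$. We prove the following statement.

*For each $\epsilon>0$ there are $\delta,c>0$ such that, almost surely for all large $n$ and for every choice of classifiers and weights, the following holds for all $x$ outside a set of $\mu$-measure at most $\epsilon$. Every Hamming ball $S$ about $x$ with $\operatorname{diam}S<\delta$ and $\max\{N(S),n|S|\}\ge c\log n$ has positive volume and satisfies*
$$\sum_k\Big|\frac{N_k(S)}{n|S|}-f_k(x)\Big|\le\epsilon f(x).\tag7$$

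After a translation and a change of scale, $\mu(D)>1-\epsilon/4$. Choose $\alpha>0$ with $\mu\{f<\alpha\}\le\epsilon/4$. Choose $\zeta\in(0,1)$ so that sets of volume at most $\zeta$ have $\mu$-measure at most $\epsilon/4$. Put $t=\epsilon\alpha/(4K)$ and $A'=2^{d+3}/\zeta$.

Choose $A\ge1$ and continuous functions $\phi_k$ on $D$ so that the measure
$$\pi_n(S)=(\mu+\mu_n)(S\cap\{f>A\})+\sum_k\int_S|f_k-\phi_k|\,dx,\qquad S\subset D,$$
has total mass at most $t\zeta/2^{d+3}$ for all large $n$, almost surely. Choose $\delta<1/4$ so that each $\phi_k$ varies by at most $t$ over distances $\delta$, and so that the points of $D$ within $\delta$ of its boundary have $\mu$-measure at most $\epsilon/4$.

Let $\theta=\min\{1,t/(2A)\}$ and
$$v_j=(1+\theta)^j\,\frac{c\log n}{2A'n},\qquad j\ge0.$$
The corresponding values $\omega_j=(2A'/c)(1+\theta)^{-j}$ decrease geometrically. If $c$ is large enough, each of the following four conditions fails on a subset of $D$ of volume at most $\zeta/4$:

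1. $\pi_n(B_x^v)\le tv$ for all $v$.
2. $\mu_n(B_x^v)\le A'v$ for all $v$.
3. $|f_k(x)-\phi_k(x)|\le t$ for all $k$.
4. $|\tau(B_x^{v_j})|\le tv_j/4$ for all classes and all $j$ with $v_j<1$.

For the first two this follows from Lemma 2(b), and for the third from Markov's inequality. For the fourth, sum (6) over $j$ and the classes.

Let $x\in D$ satisfy all four conditions, have $f(x)\ge\alpha$, and be farther than $\delta$ from the boundary. These requirements exclude $\mu$-measure at most $\epsilon$. A ball $S$ as in the statement lies in $D$, and condition 2 gives $|S|\ge c\log n/(A'n)>v_0$.

Choose $j$ with $v_j<|S|\le v_{j+1}$. Then $v_{j+1}<1$ and $B_x^{v_j}\subset S\subset B_x^{v_{j+1}}$. Hence
$$|\tau(S)|\le tv_{j+1}/4+A\theta v_j\le t|S|.$$
Together with condition 1, this gives $|N_k(S)/n-\int_S\phi_k|\le2t|S|$. By the choice of $\delta$ and condition 3, each summand in (7) is at most $4t$. This proves (7).

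STEP 3. The vote.

Fix $\epsilon<1/2$, and take $\delta,c$ from Step 2. Choose a finite grid of cubes of diameter less than $\delta$ and a number $\delta'>0$ with this property: outside a set of $\mu$-measure $\epsilon$, the point $x$ lies in a grid cube and is farther than $\delta'$ from its boundary.

Add the hyperplanes of the grid to the individual classifiers, with very large weights. The intersection of $S_n(x)$ with the grid cube of $x$ is then a Hamming ball for the enlarged family.

By (a) and (b), for large $n$ this intersection contains at least $c\log n$ training points and at least a fraction $1-\epsilon$ of the voters, except on a further set of $\mu$-measure $\epsilon$. Where (7) holds, the vector of class frequencies in it is within $2\epsilon$ of $(h_k(x))_k$ in $\ell_1$. Therefore $\sum_k|\hat h_k(x)-h_k(x)|\le4\epsilon$ outside a set of $\mu$-measure $3\epsilon$.

Letting $\epsilon\downarrow0$ along a sequence proves the first assertion. The second follows from the usual bound
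$$0\le\mathrm{err}_n(\psi_n)-\mathrm{err}(g_{\rm B})\le\sum_k\int|\hat h_k-h_k|\,d\mu.\qquad∎$$

## 4. The Affine Invariant Nearest Neighbor Rule

Let $s_n(x,z)$ be the number of hyperplanes through $d$ training points that strictly separate $x$ and $z$. The rule $\psi_n^{\rm aff}$ of [1, 7] takes a majority vote among the $k_n$ training points with the smallest $s_n(x,X_i)$. It is degenerate if $\mu$ lives on a hyperplane. We therefore consider only distributions that give every hyperplane probability zero.

**Theorem 2.** *Let $k_n\to\infty$ and $k_n/n\to0$. The following hold however distance ties are broken.*

(a) *If $X$ has a density and $k_n/\log n\to\infty$, then $\psi_n^{\rm aff}$ is strongly consistent.*

(b) *For every $d\ge2$ there is a distribution on $\mathbb R^d\times\{0,1\}$ such that $\mu$ has full support, every hyperplane has probability zero, and*
$$\mathrm{err}(g_{\rm B})=0,\qquad\limsup_{n\to\infty}\mathbf E\,\mathrm{err}_n(\psi_n^{\rm aff})=1.$$
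*Such distributions form a residual set in the topology of weak convergence.*

**Proof of (a).**
For each hyperplane use both closed half-spaces as classifiers, each with weight $1/2$. If $x$ lies on none of the hyperplanes, then
$$\mathrm d_{\rm H}(x,X_i)=s_n(x,X_i)+\tfrac12\tbinom{n-1}{d-1},$$
so the two distances rank the training points alike. Let $L_n(x)$ be the $k_n$th smallest value of $\mathrm d_{\rm H}(x,X_i)$. Condition (b) of Theorem 1 then holds.

STEP 1. The balls shrink.

Fix disjoint balls $U_0,\dots,U_d$ inside the open unit ball, such that every simplex with one vertex in each has $0$ in its interior. Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. For small $r$, each set $x+rU_j$ has probability at least $c(x)r^d$, where $c(x)>0$.

A simplex of training points, one from each of these sets, has a facet hyperplane strictly separating $x$ from any given $z$ with $\|z-x\|\ge r$. For fixed $r$ there are eventually of order $n^{d+1}$ such simplices, and each hyperplane serves at most $n$ of them. Hence $\mathrm d_{\rm H}(x,z)\ge c'n^d$ for all such $z$, where $c'=c'(x,r)>0$.

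The probability that the hyperplane through $X_1,\dots,X_d$ comes within $r'$ of $x$ tends to zero with $r'$. Fix a small $r'$. By the strong law for U-statistics, eventually fewer than $c'n^d$ hyperplanes come this close, while more than $k_n$ training points do. Thus $L_n(x)<c'n^d$.

It follows that $\operatorname{diam}S_n(x)\to0$ almost surely, for $\mu$-almost every $x$. Condition (a) follows from Fubini's theorem and dominated convergence. Theorem 1 now covers the rule in which tied points all vote.

STEP 2. Ties are negligible.

Write $S=S_n(x)$, and let $S^\circ$ be the Hamming ball of radius $L_n(x)-1$. Under any tie-breaking, the voters include all training points in $S^\circ$ and none outside $S$. By (7), applied to both balls, it suffices to show that $|S\setminus S^\circ|/|S|\to0$ in $\mu$-measure, almost surely.

Choose $r_n$ with $nr_n^d/\log n\to\infty$ and $nr_n^d/k_n\to0$. Let $W_n$ be the set of $y$ for which some $y+r_nU_j$ contains no training point. The Borel–Cantelli lemma and Fubini's theorem give $\mu(W_n)\to0$ almost surely.

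Take an open set $O\supset\{f>0\}$ with $|O\setminus\{f>0\}|$ arbitrarily small, and a large cube $D$. Then $|W_n\cap O\cap D|$ is eventually arbitrarily small. By Step 1, $S\subset O\cap D$ for most $x$. Lemma 2(b), rescaled to this cube, shows that $|S\cap W_n|/|S|\to0$ in $\mu$-measure.

If $y\notin W_n$, then moving a distance $r_n$ from $y$ crosses a hyperplane. On each ray from $x$, the set $S\setminus(S^\circ\cup W_n)$ therefore has length at most $r_n$. By polar coordinates and Hölder's inequality, its volume is at most $Cr_n|S|^{1-1/d}$. This is $o(|S|)$, because (7) gives $n|S|\ge k_n/(2f(x))$ for most $x$. ∎

**Proof of (b).**
We place most of the mass in small *leaves*. Each leaf is nearer to a *hub* of the opposite class than to the other leaves. This is the mechanism of the example in [14]; see also [5, 6]. The difficulty here is that the distribution must itself generate the distance.

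STEP 1. Reduction to one sample size.

Let $O_n$ be the set of labeled configurations $(\mathbf T_n,(X,Y))$ in general position with the following property: among the training points whose distance from $X$ is at most the $k_n$th smallest, fewer than $k_n/2$ have label $Y$. The rule errs on $O_n$, and $O_n$ is open. Hence
$$\mathcal U_j=\{P:\ P^{n+1}(O_n)>1-1/j\text{ for some }n\ge j\}$$
is weakly open.

Each of the following conditions defines an open dense set of distributions:

- A given rational ball has positive probability.
- The probability that $d+1$ independent observations are affinely dependent is less than $1/j$.
- The Bayes error is less than $1/j$.

For the last condition, note that the Bayes error is the infimum of $\mathbf E|Y-\phi(X)|$ over continuous $\phi:\mathbb R^d\to[0,1]$. It vanishes for finitely supported laws whose atoms have distinct locations.

By Baire's theorem it remains to prove that $\mathcal U_j$ is dense. Fix a finitely supported law $P_0$ and $0<\epsilon<1/5$. For each large $n$ we construct a law $P$ within Prokhorov distance $O(\epsilon)$ of $P_0$ such that $P^{n+1}(O_n)\ge1-5\epsilon$. All other constants below may depend on $P_0$ and $\epsilon$.

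STEP 2. A configuration of nodes.

Put
$$b=\Big\lceil\frac{128}\epsilon\Big\rceil,\quad\alpha=\frac{\epsilon^2}{128},\quad N=\Big\lfloor\frac{\epsilon n}{4k_n}\Big\rfloor,\quad Q=\lceil N^{2/5}\rceil,\quad J=6(b+1)Q.$$
Call $-e_3,\dots,-e_d$ the *pivots*; there are none if $d=2$. Projection from the pivots onto the plane is the map
$$\Phi(x)=\frac{(x_1,x_2)}{1+x_3+\dots+x_d}.$$
By affine invariance, we may assume that the atoms of $P_0$ lie in an open ball on which the denominator is positive and $\Phi\in(1/3,2/3)^2$.

The *anchors* are the points $(i/J,0,0,\dots,0)$ and $(j/J,1,0,\dots,0)$, for $0\le i,j\le J$. A *main line* joins an anchor of the first row to an anchor of the second. Its *slope* is $\lambda=(j-i)/J$. A *site* is a point
$$(u,t)=\Big(\frac m{qJ},\frac pq\Big)\in(1/3,2/3)^2,$$
where $m,p,q$ are integers, $\gcd(p,q)=1$, and $Q\le q\le2Q$.

A main line passes through this site when $(q-p)i+pj=m$. The integer solutions give a progression of slopes with step $q/J\le1/(3b+3)$, and those with $|\lambda|<1/3$ have $0\le i,j\le J$. So each site lies on at least $b$ main lines of positive slope and at least $b$ of negative slope.

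There are $O(Q^4)$ sites. Since reduced fractions are equidistributed, each fixed open part of the square contains at least $cQ^4$ of them. Every line contains $O(Q^2)$ sites, because there are $O(Q^2)$ heights and $O(Q^2)$ sites at each height.

Choose *centers* $z_1,\dots,z_N$ independently as follows. Draw an atom from $P_0$. Choose $\Phi(z_l)$ uniformly among the sites near the projection of that atom. Choose the last $d-2$ coordinates uniformly near those of the atom. The neighborhoods are fixed, and small enough that $z_l$ stays in the above ball and within $\epsilon$ of the atom. Each site is chosen with probability $O(Q^{-4})$.

The pivots, anchors and centers are the *nodes*. Give each center mass $(1-\alpha)/N$ and each pivot mass $\alpha/(2d)$. Share the remaining mass equally among the anchors.

Draw a tuple of $d$ independent nodes. Call it *main* if it consists of all the pivots and one anchor from each row. Its affine hull is then the hyperplane over a main line. Every main line arises with the same probability
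$$w\ge cQ^{-2}.$$
Say that a tuple *hits* $z_l$ if its affine hull contains $z_l$. We claim that, over the choice of both the centers and the tuple,
$$\mathbf P\{\text{the tuple is not main and hits }z_l\}=o(Q^{-2}).\tag8$$

The tuple includes $z_l$ with probability at most $d/N=o(Q^{-2})$. If it does not, then $z_l$ is independent of its members. Outside a null event, a hit then requires the hull to contain the whole flat over $\Phi(z_l)$, and hence all the pivots. The hull is therefore the flat over a point or a line $\ell$, where $\ell$ is spanned by the projections of the non-pivot members.

If $\ell$ is a point, another center in the tuple has the same site as $z_l$. This has probability $O(Q^{-4})$. If $\ell$ is a line, the $d$ nodes are distinct. A line through a site contains at most two anchors, so the tuple is main unless it includes a center.

It remains to show that a random site lies with probability $o(Q^{-2})$ on the line through two other random sites, or on the line through a random site and a random anchor.

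The Szemerédi–Trotter theorem [16] states that, among $m$ points in the plane, the number of lines containing at least $r\ge2$ of them is $O(m^2/r^3+m/r)$. For the sites this bound is $O(Q^8/r^3)$, since only $r=O(Q^2)$ occurs. Call a line *rich* if its number of sites $r_\ell$ exceeds $Q^{7/4}$. Dyadic summation gives
$$\sum_{\ell\text{ rich}}r_\ell=O(Q^{9/2}),\qquad\sum_{\ell\text{ rich}}r_\ell^2=O(Q^{25/4}).$$
Two random sites thus span a rich line with probability $O(Q^{-7/4})$. A random site and a random anchor do so with probability $O(Q^{-1/2})$. An independent site falls on a given rich line with probability $O(Q^{-2})$, and on any other given line with probability $O(Q^{-9/4})$. This proves (8).

Call a center *good* if no other center has its site and the non-main tuples that hit it have total probability at most $w/10$. By (8) and the fact that $NQ^{-4}\to0$, we can fix the centers so that at least $(1-\epsilon)N$ are good. We can also arrange that the frequencies of the atoms drawn are within $\epsilon$ of $P_0$ in total variation.

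STEP 3. Hubs and leaves.

Let $\eta>0$ be small. Move the $i$th anchor of the first row by $-\eta i^2e_1$. Near a center $z$ with site $(u,t)$, write points as $z+\eta\xi$, and let $(U,T)$ be the image of $\xi$ under the derivative of $\Phi$ at $z$. As $\eta\to0$, the main hyperplanes through $z$ become
$$U=\lambda T-(1-t)J^2(u-\lambda t)^2.$$
The intercept is strictly concave in $\lambda$. So each of these finitely many affine functions of $T$ is, somewhere, strictly larger than all the others.

Call the side with larger $U$ the right side. We can choose a hub point to the right of all these hyperplanes. We can also choose $b$ leaf points, each to the left of exactly one of them, with different hyperplanes for different leaves.

Replace the hub and leaf points, the anchors and the pivots by uniform distributions on balls of radius $r\eta$. Fix $r>0$ so small that the side relations above hold throughout these balls, for all main tuples and all small $\eta$.

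Give each hub a fraction $\epsilon$ of the mass of its center, and share the rest equally among the leaves. The leaves take the label of the atom of $P_0$, and the hub takes the opposite label. A hub together with its leaves is a *cluster*. Label the anchors and pivots arbitrarily. This defines $P$. It has a density and is within $O(\epsilon)$ of $P_0$.

Consider a tuple of nodes $c_1,\dots,c_d$ that does not hit $z$. We check that the corresponding hyperplane separates two points of the cluster at $z$ with probability tending to zero with $\eta$. The observations are $c_i+\eta\xi_i$, where the $\xi_i$ are independent and have fixed densities. Let $c_1,\dots,c_j$ be a maximal affinely independent subfamily. For $i>j$ write $c_i=\sum_{l\le j}a_{il}c_l$ as an affine combination. The hyperplane then converges almost surely to
$$\operatorname{aff}(c_1,\dots,c_j)+\operatorname{span}\Big\{\xi_i-\sum_{l\le j}a_{il}\xi_l:\ i>j\Big\}.$$
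The vectors in braces have a joint density, so the limit is almost surely a hyperplane that misses $z$.

Let $s(x,x')$ be the probability that the hyperplane through $d$ independent observations separates $x$ and $x'$. This function satisfies the triangle inequality. For small $\eta$, and for $x$ in a leaf of a good cluster, we have
$$\begin{cases}s(x,x')\le1.2\,w&\text{if }x'\text{ is in its hub},\\ s(x,x')\ge2w&\text{if }x'\text{ is in another leaf of the same cluster}.\end{cases}\tag9$$

Moreover, two clusters with distinct sites $(u,t)$ and $(u',t')$ are at $s$-distance at least $4w$. To see this, suppose that $u'\le u$. If $t'\ge t$, the second site is strictly to the left of all main lines of positive slope through the first. If $t'<t$, the same holds for negative slopes. Each point of the first cluster is to the left of at most one of these, so the distance is at least $(b-1)w\ge4w$.

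For a good center $z$, let $F_z$ be the set of points of the anchor and pivot balls at $s$-distance less than $2w$ from its cluster. These sets are disjoint and have total mass at most $\alpha$. Hence at least $(1-2\epsilon)N$ centers are good and have $\mu(F_z)\le\alpha/(\epsilon N)$.

STEP 4. The vote.

Let $X$ fall in a leaf of one of these clusters. This has probability at least $(1-\alpha)(1-\epsilon)(1-2\epsilon)\ge1-4\epsilon$.

Given $X$ and $X_i$, the ratio $s_n(X,X_i)/\binom{n-1}d$ is a U-statistic with a $\{0,1\}$-valued kernel and mean $s(X,X_i)$. By Hoeffding [9, Section 5], it obeys the Chernoff bounds for an average of $\lfloor(n-1)/d\rfloor$ independent Bernoulli variables with that mean.

Hence, outside an event of probability $ne^{-cnw}$, the ratio is below $1.6\,w$ whenever $s(X,X_i)\le1.2\,w$, and above $1.6\,w$ whenever $s(X,X_i)\ge2w$. Since $nw\ge cn^{1/5}$, the exceptional probability tends to zero.

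The expected number of training points in the hub is $n\epsilon(1-\alpha)/N\ge2k_n$. The expected number in the leaf of $X$ and in $F_z$ together is at most
$$\frac nN\Big(\frac1b+\frac\alpha\epsilon\Big)\le\frac{k_n}8.$$
With probability tending to one, the first count is at least $k_n$ and the second is less than $k_n/2$.

By (9), the $k_n$th smallest ratio is then below $1.6\,w$. Every training point below that level lies in the hub, in the leaf of $X$, or in $F_z$. The hub has the wrong label, so $O_n$ occurs. These bounds do not depend on $\eta$. Therefore $P^{n+1}(O_n)\ge1-5\epsilon$ for large $n$. ∎

**Remark D.**
The shrinking argument in Step 1 of part (a) also applies when $\mu$ has full support and gives no mass to hyperplanes. If $k_n/\log n\to\infty$, the distributions in part (b) therefore satisfy both conditions of Theorem 1. The density in that theorem cannot be replaced by general position, even when the individual classifiers ignore the labels.
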